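# Cooperative Multi-Agent POMDPs: Memory Bounds for Person-by-Person Optimality with Approximate Information States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory a decentralized team needs to be approximately person-by-person optimal. This means that no agent, even with perfect recall, can lower the normalized discounted cost by more than $\epsilon$. The number of agents, the finite alphabets and $\epsilon$ are fixed, and the effective horizon $H$ grows.

Suppose the agents receive arbitrarily correlated signals about an uncontrolled hidden Markov chain and control only their own observed local states. Then $O(\log H)$ bits suffice, without mixing or information sharing. The constant is exponential in $\epsilon^{-1}\log\epsilon^{-1}$. Given a feasible profile of bounded memory, a bound of the same order in $H$ holds for constrained problems, with $\epsilon$ constraint violation and a common Lagrange multiplier.

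Such compression can be impossible when two agents act on a shared hidden state. We construct models with time-varying kernels, a bounded number of states, and binary observations and actions, in which every $10^{-8}$-person-by-person optimal profile needs $H^{1-o(1)}$ bits. Finally, again with time-varying kernels, approximate team optimality can need $\Omega(H)$ bits even when the state is uncontrolled.

## I. Introduction

A single agent in a partially observable Markov decision process (POMDP) can replace its history by a belief. For fixed alphabets and accuracy, a rounded belief takes $O(\log H)$ bits, where $H=1/(1-\alpha)$ and $\alpha$ is the discount factor. Approximate information states [1] extend this idea to learned representations.

Kao and Subramanian [2] and Khan and Subramanian [3] pursue the same goal for teams with asymmetric information. In [3], recurrent networks of fixed size compress the histories, the compression criteria do not involve the Lagrange multiplier, and policies are trained by primal-dual gradient steps. These works do not determine how large the representations must be.

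Gradient training is a local search, so a natural benchmark for it is *person-by-person optimality* [4]: no agent can improve the team's cost by changing only its own policy. Approximate person-by-person optimality also results whenever each agent plans optimally with an accurate information state for the POMDP created by its teammates. We ask whether small, mutually consistent states of this kind exist.

Both possible answers face an obstacle. A best response ordinarily tracks a belief over the teammates' memories, so memory can grow exponentially with each round of best responses. A lower bound must cover every person-by-person optimal profile, including those where each agent forgets because the others would make no use of what it remembered.

### A. Related Work

Sufficient conditions for lossless compression are given in [5], [6] for teams and in [7] for games. Finite-memory approximations are known under filter stability [8], and under observability with information sharing [9]. Single-agent memory lower bounds appear in [10]. The NEXP-completeness result of [11] concerns global optimality.

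Alternating best responses with full histories are used in [12], and policy iteration over prescribed agent states is studied in [13]. We know of no earlier result giving the growth in $H$ of the memory needed for person-by-person optimality against unrestricted deviations.

The proofs use several known ideas.

- The upper bound uses improvement paths in potential games [14], nested particle representations of other agents [15], and online backward sampling in hidden Markov models [16], [17]. Its model is related to networked distributed POMDPs [18].
- The main lower bound adapts Freivalds' test for comparing lengths [19] and its repetition by Condon and Lipton [20]. It also draws on Feige and Shamir's use of two provers as memory for a finite verifier [21], and on the one-way lower bound for the index function [22]. Proof systems constrain provers who succeed. Here success itself must be forced by unilateral incentives.
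- The bound for team optimality adapts the expansion arguments of Margulis [23] and Shalom [24], and the inner-product bound of [25].

### B. Contributions

For fixed $N$, fixed sufficiently large alphabets and fixed $\epsilon\le10^{-8}$, the worst-case memory in bits is as follows. Kernels may depend on time and on $H$, and the lower bounds use this freedom.

| Coupling between agents | Person-by-person optimality | Team optimality |
|---|---|---|
| Through costs and signals (Assumption 1) | $O(\log H)$ | $\Theta(H)$ |
| General | between $H^{1-o(1)}$ and $o(H)$ | $\Theta(H)$ |

- Theorem 1 proves the logarithmic bound. Its main tool, Lemma 2, is a cost-independent information state whose length is *linear* in the length of the teammates' memories.
- Theorem 3 treats constraints, starting from a feasible finite-memory profile and allowing violation $\epsilon$.
- Theorem 4 proves the nearly linear lower bound for all approximately person-by-person optimal profiles. Proposition 1 shows that it cannot be made linear.
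- Theorem 8 shows that Theorem 1 cannot be strengthened to team optimality.

### C. Organization

Section II gives the model and Section III the upper bounds. Sections IV and V contain the lower bounds. Section VI concludes, and an intermediary lemma is proved in the Appendix.

### D. Notation

- We write $[a]=\{1,\dots,a\}$. The logarithm $\log$ has base 2, and $h_2$ is the binary entropy.
- Superscripts in parentheses index agents, and $(-n)$ denotes all agents except $n$.
- Vector inequalities and positive parts are taken element-wise.

## II. Model

A team of $N$ agents is described by the following attributes.

1) **States, Observations and Actions**: The state $S_t$, and the observation $O_t^{(n)}$ and action $A_t^{(n)}$ of agent $n$, lie in finite sets. Any common observation is included in each $O_t^{(n)}$.

2) **Transition-law**: The pair $(S_0,A_0)$ is fixed. Given the past, $(S_t,O_t)$ has law $P_t(\cdot\mid S_{t-1},A_{t-1})$.

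3) **Policy-Profiles**: A policy of agent $n$ may use its entire history and private randomness. A profile $u$ consists of one policy per agent.

4) **Costs**: Immediate costs $c_t$ take values in $[0,1]$, and
$$C(u)=(1-\alpha)\,\mathbb E^{u}\Big[\sum_{t\ge1}\alpha^{t-1}c_t(S_t,A_t)\Big].$$

5) **Controllers**: A controller for agent $n$ has a finite set $\mathcal Z^{(n)}$ and a fixed initial element $Z_0^{(n)}$. Using fresh private randomness, it draws
$$(Z_t^{(n)},A_t^{(n)})\sim\phi_t^{(n)}(\cdot\mid Z_{t-1}^{(n)},O_t^{(n)}).$$
Its *memory* is $|u^{(n)}|=\log|\mathcal Z^{(n)}|$ bits. The clock and the description of $\phi$ are free. This covers recurrent networks with finite-precision states.

**Definition 1.** A profile $u$ is *$\epsilon$-person-by-person optimal* ($\epsilon$-PBPO) if
$$C(u)\le C(v,u^{(-n)})+\epsilon$$
for every agent $n$ and every policy $v$ of that agent, with no restriction on the memory of $v$. It is *$\epsilon$-team-optimal* if $C(u)\le\inf_{u'}C(u')+\epsilon$.

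Every $\epsilon$-team-optimal profile is $\epsilon$-PBPO. Storing the first $\lceil H\ln(1/\epsilon)\rceil$ observations allows $\epsilon$-team-optimality, so $O(H)$ bits always suffice.

**Assumption 1 (Cost-Coupled Team).** We have $S_t=(X_t,Y_t^{(1)},\dots,Y_t^{(N)})$ and $O_t^{(n)}=(E_t^{(n)},Y_t^{(n)})$, and the transition-law factors as
$$P_t^{0}(x',e\mid x)\prod_{n=1}^N P_t^{(n)}\big(y'^{(n)}\mid y^{(n)},a^{(n)},e^{(n)}\big).$$

Thus $X_t$ is an uncontrolled hidden chain, the signals $E_t^{(n)}$ may be arbitrarily correlated, and agent $n$ controls its local state $Y_t^{(n)}$. Costs may depend on all states and actions. Under this assumption we write
$$m=|\mathcal X|,\qquad p=\max_n|\mathcal Y^{(n)}||\mathcal A^{(n)}|.$$

## III. Approximate Information States for Cost-Coupled Teams

For $\delta\in(0,1)$, define
$$k=\lceil8\delta^{-2}\ln(2p)\rceil,\qquad G=\lceil4mH/\delta\rceil.\tag{1}$$
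For a profile of controllers, define
$$\beta(u)=m\log(G+1)+\sum_{n=1}^N\big(|u^{(n)}|+\log p\big).\tag{2}$$

### A. Unconstrained Teams

**Theorem 1 (Logarithmic Memory).** *Suppose Assumption 1 holds. Let $\epsilon\in(0,1)$ and take $\delta=\epsilon/2$ in (1).*

*(a) There is an $\epsilon$-PBPO profile of controllers with total memory at most*
$$(km+1)^{2/\epsilon}\big(m\log(G+1)+N\log p\big).$$

*(b) If the kernels and costs are time-homogeneous, the controllers can be taken time-homogeneous. If the data are also rational, then for fixed $\epsilon$, $N$ and alphabets, the controllers can be computed in time polynomial in $H$ and the input length.*

*Proof.* (a) Start with constant actions. Given the current profile, construct for each agent the response in Lemma 2. If one of these responses lowers $C$ by more than $\epsilon/2$, adopt it and repeat.

Since $0\le C\le1$, fewer than $2/\epsilon$ changes occur. Each response is within $\epsilon/2$ of the best response, so the final profile is $\epsilon$-PBPO. Each change multiplies $\beta$ by at most $km+1$, which gives the bound.

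(b) Lemma 2 preserves time-homogeneity. By (a), all controllers encountered have $H^{O(1)}$ states. Constructing a response amounts to solving a finite discounted MDP, and evaluating it amounts to solving a linear system, both of polynomial size. The number of stages is constant, so all bit lengths remain polynomial. ∎

**Lemma 2 (An Information State of Linear Length).** *Suppose Assumption 1 holds. Fix a profile of controllers $u$, an agent $n$ and $\delta\in(0,1)$. There is a statistic $W_t$ of at most $km\,\beta(u)$ bits, updated from $(W_{t-1},E_t^{(n)})$ with private randomness, such that:*

*(a) The update does not depend on the cost.*

*(b) For every cost with values in $[0,1]$, some rule $A_t^{(n)}=g_t(W_t,Y_t^{(n)})$ is within $\delta$ of the best response to $u^{(-n)}$.*

*The update and the rule can be taken time-homogeneous if the model and $u^{(-n)}$ are.*

*Proof.* Let $\Xi_t=(Y_t^{(j)},Z_t^{(j)},A_t^{(j)})_{j\ne n}$. By Assumption 1, this variable evolves according to a kernel $F_t(\cdot\mid\Xi_{t-1},E_t^{(-n)})$ that does not involve agent $n$'s actions. Write $h_t$ for a realization of $E_{1:t}^{(n)}$.

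*Step 1: The statistic.* It consists of a rounded belief $b_t$ on $\mathcal X$ and, for each $i\in[k]$ and $x\in\mathcal X$, a possible value $\xi_t^i(x)$ of $\Xi_t$. We call these values particles. Initially, $b_0$ is the point mass at $X_0$ and all particles equal $\Xi_0$.

On receiving the signal $e^{(n)}$, the agent forms
$$w(x,x',e^{(-n)})=b_{t-1}(x)\,P_t^0(x',e\mid x).$$
Let $\tilde b_t$ be the normalized $x'$-marginal of $w$. The agent stores the integers $\lfloor G\tilde b_t(x')\rfloor$, and $b_t$ is their normalization. They are not all zero, because $G>m$.

Independently for each $i$ and $x'$, it then draws $(x,e^{(-n)})$ with probability proportional to $w(x,x',e^{(-n)})$, and draws
$$\xi_t^i(x')\sim F_t\big(\cdot\mid\xi_{t-1}^i(x),e^{(-n)}\big).$$
If a normalizing sum vanishes, the affected variables are left unchanged.

The statistic uses at most
$$m\log(G+1)+km\sum_{j\ne n}\big(|u^{(j)}|+\log p\big)\le km\,\beta(u)$$
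bits. Given $h_t$, the belief $b_t$ is deterministic, and the $k$ families $\xi_t^i(\cdot)$ are independent and identically distributed. Let $\nu_t(\cdot\mid x)$ be the law of $\xi_t^i(x)$ given $h_t$.

*Step 2: Rounding as killing.* For the analysis only, let the process survive step $t$ with probability
$$\frac{\lfloor G\tilde b_t(X_t)\rfloor}{G\tilde b_t(X_t)},$$
using an independent coin and the convention $0/0=0$. Let $\Omega_t$ be the event of survival through step $t$. We claim that, whenever the conditioning event has positive probability,
$$\mathbb P(X_t=x,\ \Xi_t=\xi\mid h_t,\Omega_t)=b_t(x)\,\nu_t(\xi\mid x).\tag{3}$$

This holds at time zero. Suppose it holds at time $t-1$. Given $(h_{t-1},\Omega_{t-1})$, the probability that $(X_t,\Xi_t,E_t^{(n)})=(x',\xi',e^{(n)})$ is
$$\sum_{x,\,\xi,\,e^{(-n)}}w(x,x',e^{(-n)})\,\nu_{t-1}(\xi\mid x)\,F_t(\xi'\mid\xi,e^{(-n)}).$$
As a function of $(x',\xi')$, this is proportional to $\tilde b_t(x')\nu_t(\xi'\mid x')$. Multiplying by the survival probability and normalizing proves (3).

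Given $(h_t,\Omega_{t-1})$, the survival probability is $\sum_x\lfloor G\tilde b_t(x)\rfloor/G\ge1-m/G$. Hence
$$\mathbb P(\Omega_t^c)\le tm/G.\tag{4}$$

*Step 3: Cost prediction.* Write the cost as $c_t(x,\xi,y,a)$, where $(y,a)$ belongs to agent $n$, and set
$$\hat c_t(W_t,y,a)=\frac1k\sum_{i=1}^k\sum_x b_t(x)\,c_t\big(x,\xi_t^i(x),y,a\big).$$
Given $h_t$, this is an average of $k$ independent variables in $[0,1]$. By (3), its mean is
$$\bar c_t(h_t,y,a)=\mathbb E[c_t(X_t,\Xi_t,y,a)\mid h_t,\Omega_t].$$
Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\Big[\max_{y,a}|\hat c_t-\bar c_t|\ \Big|\ h_t\Big]\le\sqrt{\frac{\ln(2p)}{2k}}\le\frac\delta4.\tag{5}$$

Let $v$ be any policy of agent $n$, possibly one that reads the particles. Up to time $t$, the agent's particles, local states and actions are generated from $h_t$ and independent noise. Given $h_t$, they are therefore independent of $(X_t,\Xi_t,\mathbf 1_{\Omega_t})$. Define
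$$\hat C(v)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}\,\mathbb E\big[\mathbf 1_{\Omega_t}\,\hat c_t(W_t,Y_t^{(n)},A_t^{(n)})\big].$$
Since $(1-\alpha)\sum_t t\alpha^{t-1}=H$, the bounds (4) and (5) imply
$$|C(v,u^{(-n)})-\hat C(v)|\le mH/G+\delta/4\le\delta/2.\tag{6}$$

*Step 4: Planning.* Condition on $\Omega_t$ and on all of agent $n$'s information and actions through time $t$. By (3), the law of its next signal and of the next survival indicator depends only on $b_t$.

Thus $\hat C$ is the cost of a finite MDP with state $(W_t,Y_t^{(n)})$ and an absorbing cost-free state representing killing. This MDP has an optimal deterministic Markov policy, which is stationary in the time-homogeneous case. Actions after killing do not affect $\hat C$, so the policy can be used without observing $\Omega_t$. Applying (6) to it and to any competitor proves (b). ∎

**Remark 1.** The order $\log H$ is needed even for one agent. Determining the sign of a bias of order $H^{-1/2}$ from $H$ coin tosses requires $\Omega(\log H)$ bits [26].

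### B. Constrained Teams

Let $d_t$ take values in $[0,1]^K$, with $K\ge1$, and define $D(u)$ in the same way as $C(u)$. A profile is feasible if $D(u)\le\breve D$. The Lagrangian is
$$L(u,\lambda)=C(u)+\langle\lambda,D(u)-\breve D\rangle.$$

**Remark 2.** A global saddle point need not exist under independent randomization; see [27]. For a one-stage example, let $(c,d)$ equal $(0,1)$ if two agents both play 0, $(1,0)$ if both play 1, and $(1,1)$ otherwise. With threshold $1/2$, each agent must play 1 with probability at least $1/2$. The optimal cost is then at least $3/4$, while the dual value is $1/2$. Hence [3, Theorem 1(c)] does not hold as stated. The next theorem gives a person-by-person substitute.

**Theorem 3 (A Common Multiplier with Small Memory).** *Suppose Assumption 1 holds and $\bar u$ is a feasible profile of controllers. Let $\epsilon\in(0,1)$ and take $\delta=\epsilon^2/(6\sqrt K)$ in (1). There are a vector $\lambda\ge0$ and a profile of controllers $u$, with total memory at most $(km+2)^{16K/\epsilon^4}\beta(\bar u)$, such that:*

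*(a) $D(u)\le\breve D+\epsilon\mathbf 1$ and $\|\lambda\|_1\le2\sqrt K/\epsilon$.*

*(b) $\lambda_j=0$ whenever $D_j(u)\le\breve D_j$.*

*(c) $L(u,\lambda)\le L((v,u^{(-n)}),\lambda)+\epsilon$ for every agent $n$ and policy $v$.*

*In particular, no feasible unilateral deviation lowers $C$ by more than $\epsilon$.*

*Proof.* Define
$$\Phi(u)=C(u)+\epsilon^{-2}\|(D(u)-\breve D)^+\|_2^2,\qquad\lambda(u)=2\epsilon^{-2}(D(u)-\breve D)^+.$$
We have $\Phi(\bar u)\le1$. Whenever $\Phi(u)\le1$, the pair $(u,\lambda(u))$ satisfies (a) and (b).

Suppose (c) fails for agent $n$ at such a pair. Apply Lemma 2 to the cost $(c+\langle\lambda,d\rangle)/(1+\|\lambda\|_1)$. Since $\delta(1+\|\lambda\|_1)\le\epsilon/2$, this gives a controller $v$ that lowers $L(\cdot,\lambda)$ by at least $\epsilon/2$.

Let agent $n$ toss a private coin at the start. It follows $v$ with probability $\theta=\epsilon^3/(4K)$ and its old controller otherwise. Both $C$ and $D$ are affine in $\theta$. The inequality $((x+y)^+)^2\le(x^+)^2+2x^+y+y^2$ shows that $\Phi$ falls by at least
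$$\frac{\theta\epsilon}{2}-\frac{K\theta^2}{\epsilon^2}=\frac{\epsilon^4}{16K}.$$
Starting from $\bar u$, the procedure therefore stops within $16K/\epsilon^4$ steps.

Each new memory set consists of an initial state and the disjoint union of two memory sets. So a step replaces $\beta$ by at most $(km+1)\beta+1\le(km+2)\beta$.

Finally, (b) gives $L(u,\lambda)\ge C(u)$, while $L\le C$ at feasible profiles. The last assertion then follows from (c). ∎

## IV. Memory Lower Bound for General Teams

**Theorem 4 (Nearly Linear Memory).** *There is an absolute constant $s_0$ with the following property. For every $H\ge40$, there is a two-agent model with time-varying kernels, at most $s_0$ states, and binary observations and actions, in which every $10^{-8}$-PBPO profile of controllers satisfies*
$$|u^{(1)}|\ \ge\ H\cdot2^{-5\sqrt{\log H}-9}.$$
*The two agents' observation processes are independent and are unaffected by their actions.*

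The model has three tests of decreasing weight. The first forces agent 1 to remember a short index. This index makes it profitable for agent 2 to remember an exponentially longer one. That in turn makes it profitable for agent 1 to remember an array addressed by the longer index.

### A. Construction

For an integer $\ell\ge1$, set
$$\mathcal J=[\ell]^2,\qquad M=2^{\ell^2},\qquad R=4^\ell,\qquad T=R(2M+1)(\ell^2+1).$$
Choose the largest $\ell$ with $T\le H$. Then $\ell^2\le\log H\le\ell^2+5\ell+7$, so
$$M\ge H\cdot2^{-5\sqrt{\log H}-7},\qquad\alpha^T\ge1/4.\tag{7}$$

Fix words $w_1,\dots,w_M\in[256]^{\mathcal J}$, any two of which agree in at most a quarter of the positions. They can be chosen greedily, because each word excludes a fraction at most $2^{\ell^2}256^{-\ell^2/4}=1/M$ of all words.

**Rounds.** The first $T$ steps form $R$ rounds of $2M+1$ segments each. A segment consists of a header step followed by one step for each position in $\mathcal J$. An agent *selects* one of a sequence of steps by playing 1 there for the first time. If it never does, it selects the last step of the sequence.

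Each round has three phases, with fresh independent randomness.

1) *Index phase, one segment.* Nature draws $J$ uniformly from $\mathcal J$. Agent 1 observes a 1 at position $J$.

2) *Write phase, $M$ segments.* Nature draws $I$ uniformly from $[M]$. Agent 2 observes a 1 at the header of segment $I$. In each segment $i$, agent 1 observes a fair bit $B_i$ at the header and then selects a position $U_i$.

3) *Read phase, $M$ segments.* Agent 2 selects the header of one segment $\hat I$. In each segment $i$, agent 1 plays a bit $\hat B_i$ at the header and then selects a position $V_i$.

All other observations are 0.

**Tests.** At the start, Nature secretly chooses test 1, 2 or 3 with respective probabilities
$$\pi_1=1/2,\qquad\pi_2=10^{-4},\qquad\pi_3=10^{-6},$$
and otherwise chooses no test.

*Test 1* runs in every round. Nature draws a coordinate $q\in\{1,2\}$, a sign, and one of the $2M$ write and read segments, all uniformly. Let $J'$ be agent 1's selection in that segment.

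- For the positive sign, a trap is armed at step $J$ with probability $4^{J_q-\ell}$. If armed, it fires at step $J'$ with probability $4^{-J'_q}$.
- For the negative sign, these probabilities are $4^{-J_q}$ and $4^{J'_q-\ell}$.

The test fails if a trap fires in any round.

*Test 2* runs in one uniformly chosen round. It fails if $w_I(U_I)\ne w_{\hat I}(V_{\hat I})$.

*Test 3* runs in one uniformly chosen round. It fails if $\hat B_{\hat I}\ne B_I$.

The immediate cost is 1 at every time after $T$ if the chosen test has failed, and is 0 otherwise.

**Number of states.** Nature makes each uniform choice of a round, segment or position sequentially. It accepts the current candidate with probability one over the number remaining. It then only needs to record whether the choice is pending, current or past. The same holds for the agents' selections.

The kernel knows the current indices from the clock, so it can evaluate the trap probabilities and the letters $w_i(j)$ when they are needed. Apart from these status flags, the state holds the test number, a failure bit, and one stored item: a trap type, a letter or a bit. The number of states is therefore bounded by an absolute constant.

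### B. Analysis

Let $f_j$ be the failure probability of test $j$ under a given profile. Then
$$C=\alpha^T(\pi_1f_1+\pi_2f_2+\pi_3f_3).$$
Below, variables refer to a uniformly chosen round $r$. Define
$$\eta=\frac1{2M}\sum_{i=1}^M\big[\mathbb P(U_i\ne J)+\mathbb P(V_i\ne J)\big].$$
Given $r$, agent 1's variables $(J,B,U,V,\hat B)$ are independent of agent 2's variables $(I,\hat I)$.

*Proof of Theorem 4.* Let $u$ be $10^{-8}$-PBPO. By (7), no deviation lowers $\sum_j\pi_jf_j$ by more than $\epsilon'=4\cdot10^{-8}$. We use three deviations. Since observations do not depend on actions, an agent can simulate its old controller and override some outputs without changing the others.

First, let agent 1 always select position $J$, keeping its bits $\hat B$. This leaves $f_3$ unchanged. By Lemma 5, it lowers $f_1$ by at least $\eta/12$. Hence $\pi_1\eta/12\le\pi_2+\epsilon'$, which gives
$$\eta<0.0025.$$

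Second, let agent 2 select $\hat I=I$. This leaves $f_1$ unchanged. By Lemma 6(a),
$$f_2\le2\eta+(\pi_3+\epsilon')/\pi_2<0.016.$$
Lemma 6(b) now gives maps $\psi_r$ such that, under $u$,
$$\mathbb P(\psi_r(\hat I)\ne I)<0.3.$$

Third, let agent 1 keep its position selections, store $B$, and play $\hat B_i=B_{\psi_r(i)}$. This leaves $f_1$ and $f_2$ unchanged. Test 3 now fails with probability $\frac12\mathbb P(\psi_r(\hat I)\ne I)$. Therefore, under $u$,
$$f_3\le0.15+\epsilon'/\pi_3<1/5.$$
Lemma 7 gives $|u^{(1)}|\ge M/4$, and (7) completes the proof. ∎

**Lemma 5 (The Short Index).** *Let $f_1^\star=1-(1-1/R)^R$. Then $f_1\ge f_1^\star+\eta/12$, with equality if $\eta=0$.*

*Proof.* Given $J$ and $J'$, a trap fires in a round with probability
$$\frac1{4R}\sum_{q=1}^2\big(4^{J_q-J'_q}+4^{J'_q-J_q}\big).$$
This equals $1/R$ if $J'=J$ and is at least $3/(2R)$ otherwise.

Condition on all of agent 1's observations and actions. Let $\eta_r$ be the fraction of incorrect selections in round $r$, and let $\bar\eta$ be the average of these fractions. The rounds fire independently, so no trap fires with probability at most
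$$\prod_{r=1}^R\Big(1-\frac1R-\frac{\eta_r}{2R}\Big)\le\Big(1-\frac1R\Big)^Re^{-\bar\eta/2}\le\Big(1-\frac1R\Big)^R\Big(1-\frac{\bar\eta}3\Big).$$
Take expectations, using $\mathbb E\bar\eta=\eta$ and $(1-1/R)^R\ge1/4$. If $\eta=0$, each round fires with probability exactly $1/R$. ∎

**Lemma 6 (The Long Index).**

*(a) If agent 2 always selects $\hat I=I$, then $f_2\le2\eta$.*

*(b) For every profile, there are maps $\psi_r:[M]\to[M]$ with*
$$\mathbb P(\psi_r(\hat I)\ne I)\le2f_2+4\eta+1/4.$$

*Proof.* The index $I$ is uniform and independent of agent 1's variables. Hence
$$\mathbb P(U_I\ne J)+\mathbb P(V_I\ne J)=2\eta,$$
which proves (a).

For (b), let $\psi_r(\hat I)$ be a most likely value of $I$ given $(r,\hat I)$, and let $\rho=\mathbb P(\psi_r(\hat I)=I)$. Set $\Gamma=w_{\hat I}(V_{\hat I})$ and $a=\mathbb P(w_I(J)=\Gamma)$. Then $a\ge1-f_2-2\eta$.

Draw $I'$ afresh from the conditional law of $I$ given $(r,\hat I)$. The variables $I$ and $I'$ are independent and identically distributed given $(r,\hat I,J,V)$, and this tuple determines $\Gamma$. Jensen's inequality gives
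$$a^2\le\mathbb P\big(w_I(J)=\Gamma=w_{I'}(J)\big)\le\mathbb P(I=I')+\frac14\le\rho+\frac14.$$
The middle step uses the choice of the words, and the fact that $J$ is uniform and independent of $(I,I')$. Since $a^2\ge2a-1$, the claim follows. ∎

**Lemma 7 (The Array).** *If $f_3\le1/5$, then $|u^{(1)}|\ge M/4$.*

*Proof.* Fix a round in which test 3 fails with probability at most $1/5$. Let $Z$ be agent 1's memory at the end of the write phase.

Agent 1 observes only zeros in the read phase, so $\hat B$ is conditionally independent of $B$ given $Z$. Also, $(I,\hat I)$ is independent of $(B,Z,\hat B)$. Given $I=i$, the bit $\hat B_{\hat I}$ is thus a randomized estimate of $B_i$ from $Z$. Let $e_i$ be its error probability. The average of the $e_i$ is at most $1/5$.

Write $\mathsf I$ for mutual information. Independence of the $B_i$, Fano's inequality and concavity of $h_2$ give
$$|u^{(1)}|\ge\mathsf I(B;Z)\ge\sum_i\mathsf I(B_i;Z)\ge\sum_i\big(1-h_2(e_i)\big)\ge M\big(1-h_2(1/5)\big)\ge\frac M4.\qquad∎$$

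**Remark 3.** Theorem 4 survives, with $10^{-8}$ halved, if the agents share a free random seed that deviations may also use. For some value of the seed, the sum of the two agents' best gains is at most its average.

**Remark 4.** Appending a deterministic counter to the state makes the model time-homogeneous, with at most $s_0$ possible states at each time. We do not know whether Theorem 4 holds for time-homogeneous kernels, depending on $H$, on a state set of bounded total size.

### C. Sharpness

**Proposition 1.** *Fix $\epsilon\in(0,1)$, $N$ and the alphabets. Every model has an $\epsilon$-PBPO profile with $o(H)$ bits of memory, uniformly over kernels and costs.*

*Proof.* Fix an integer $Q$. Consider the first $Q$ blocks of $\Delta=\lceil H\ln(8/\epsilon)/Q\rceil$ steps. Later costs contribute at most $\epsilon/8$.

Call a deterministic controller *$r$-labelled* if it has the following form. It stores a label in $[r]$ and the observations of the current block. It computes the next label from these at the end of the block. It plays a constant action after block $Q$.

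Suppose the teammates of agent $n$ are $r$-labelled. At a block boundary, the hidden state of its best-response problem consists of the state, the last joint action and the teammates' new labels. This takes at most $m'=|\mathcal S||\mathcal A|r^N$ values.

Let the agent's label be its belief on this variable. At each boundary, update and round it as in Lemma 2, with $G'=\lceil8Qm'/\epsilon\rceil$ in place of $G$. The killing argument of Step 2 makes the label the exact posterior given survival and the agent's history. Under any policy, the total killing probability is at most $Qm'/G'\le\epsilon/8$.

Dropping all costs after killing or after block $Q$ lowers $C$ by at most $\epsilon/4$. For the remaining cost, backward induction gives an optimal deterministic policy depending only on the label and the current block. This is a $(G'+1)^{m'}$-labelled response within $\epsilon/4$ of the best one.

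The improvement procedure of Theorem 1 therefore ends with an $\epsilon$-PBPO profile whose number of labels is bounded independently of $H$. Its memory is $O(\Delta)$ plus a term independent of $H$. Divide by $H$, let $H\to\infty$, and then let $Q\to\infty$. ∎

## V. Memory Lower Bound for Team Optimality

**Theorem 8.** *For every $H\ge2$, there is a two-agent model with time-varying kernels, alphabets of absolutely bounded size, and uncontrolled states and observations, in which every $10^{-8}$-team-optimal profile of controllers has $|u^{(1)}|\ge H-3$.*

*Proof.* Let $\ell=\lfloor H/2\rfloor$. For $z=(x_1,x_2,y_1,y_2)\in(\mathbb F_2^\ell)^4$, define
$$\mathrm{IP}(z)=\langle x_1,y_1\rangle+\langle x_2,y_2\rangle.$$
Let $\sigma(v_1,\dots,v_\ell)=(v_2,\dots,v_\ell,0)$. Let $\mathcal G$ be the following list of eleven involutions:

- the identity;
- the four maps that flip the first bit of one of the four vectors;
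- for $\Lambda\in\{\mathrm{Id},\sigma,\sigma^\top\}$ and $(i,j)\in\{(1,2),(2,1)\}$, the map that adds $\Lambda x_j$ to $x_i$ and $\Lambda^\top y_i$ to $y_j$.

The linear maps preserve $\mathrm{IP}$. Each flip changes it by a single bit of $z$.

Nature draws $z$ and $g\in\mathcal G$ uniformly. Agent 1 sees $(x_1,x_2)$ coordinate by coordinate for $\ell$ steps, and then $(y_1,y_2)$ for $\ell$ steps. Agent 2 sees $g(z)$ in the same format. Later observations are constant. Actions are bits. The cost is 0 through time $2\ell$, and afterwards it is the indicator of
$$A_t^{(1)}+A_t^{(2)}\ne\mathrm{IP}(z)+\mathrm{IP}(g(z))\quad\text{in }\mathbb F_2.$$
The state needs only $g$, a window of three coordinates, and the bit on the right side. The optimal cost is zero, since each agent can play the inner product of what it saw.

Let $u$ be $10^{-8}$-team-optimal. Since $\alpha^{2\ell}\ge1/4$, some time $t>2\ell$ has expected cost $\tau\le4\cdot10^{-8}$. Let $\varphi_n(z)$ be the mean of $(-1)^{A_t^{(n)}+\mathrm{IP}(z)}$ when agent $n$ is shown $z$. For every $g\in\mathcal G$,
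$$\mathbb E_z[\varphi_1(z)\varphi_2(g(z))]\ge1-22\tau.$$
In the $L^2$ norm of the uniform measure, it follows that $\|\varphi_1\|\ge1-22\tau$ and $\|\varphi_1-\varphi_2\circ g\|\le\sqrt{44\tau}$. As $\mathcal G$ contains the identity,
$$\|\varphi_1-\varphi_1\circ g\|\le2\sqrt{44\tau}<0.003.$$
Lemma 9 gives $(\mathbb E\varphi_1)^2\ge1-44\tau-28(0.003)>1/2$.

Write $x=(x_1,x_2)$ and $y=(y_1,y_2)$. Let $a_\zeta(x)$ be the probability that agent 1's memory at time $\ell$ is $\zeta$. There are functions $b_\zeta$ with values in $[-1,1]$ such that
$$\mathbb E\varphi_1=\sum_\zeta\mathbb E\big[a_\zeta(x)b_\zeta(y)(-1)^{\langle x,y\rangle}\big].$$
By Cauchy–Schwarz and Parseval's identity, each term has magnitude at most $2^{-\ell}\|a_\zeta\|\le2^{-\ell}\sqrt{\mathbb Ea_\zeta}$. Since $\sum_\zeta\mathbb Ea_\zeta=1$, we obtain
$$(\mathbb E\varphi_1)^2\le4^{-\ell}|\mathcal Z^{(1)}|.$$
Hence $|u^{(1)}|\ge2\ell-1\ge H-3$. ∎

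## VI. Conclusion

In cost-coupled teams, the regress of beliefs about beliefs can be stopped with logarithmic memory, at any fixed level of person-by-person optimality. With a jointly controlled hidden state and time-varying kernels, even this local requirement can force nearly linear memory. Over that general class, no training method can guarantee it with recurrent states of $H^{1-\gamma}$ bits, for any fixed $\gamma>0$ and accuracy $10^{-8}$.

Two questions remain open. One is whether the dependence on $1/\epsilon$ in Theorem 1 can be made polynomial. The other is the time-homogeneous version of Theorem 4 described in Remark 4.

## Appendix: Intermediary Result for Theorem 8

**Lemma 9.** *Let $\varphi:(\mathbb F_2^\ell)^4\to[-1,1]$ and $s\in[0,1]$. If $\|\varphi-\varphi\circ g\|\le s$ for all $g\in\mathcal G$, then $(\mathbb E\varphi)^2\ge\|\varphi\|^2-28s$.*

*Proof.* Give each character $(\xi_1,\xi_2,\chi_1,\chi_2)$ a mass equal to its squared Fourier coefficient, and call the resulting measure $\mu$. Its total mass is $\|\varphi\|^2\le1$, and its mass at zero is $(\mathbb E\varphi)^2$.

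Let $o_i$ be the position of the first nonzero bit of $\xi_i$, with $o_i=\infty$ if $\xi_i=0$. The flips give $4\mu(o_i=1)\le s^2$. So the set $\mathcal B=\{\min(o_1,o_2)=1\}$ has mass at most $s$.

For a linear $g\in\mathcal G$ and any set $\mathcal E$ of characters, Parseval's identity gives
$$|\mu(g^\top\mathcal E)-\mu(\mathcal E)|\le2s.$$
On $(\xi_1,\xi_2)$, these transposes include the maps $\xi_j\mapsto\xi_j+\xi_i$ and $\xi_j\mapsto\xi_j+\sigma\xi_i$ for $i\ne j$.

Divide the characters outside $\mathcal B$ with $(\xi_1,\xi_2)\ne0$ into $\mathcal E_0$, $\mathcal E_1$ and $\mathcal E_2$, according as $o_1=o_2$, $o_1<o_2$ or $o_2<o_1$. Adding $\sigma\xi_2$ to $\xi_1$ maps $\mathcal E_0\cup\mathcal E_2$ into $\mathcal E_1\cup\mathcal B$. Therefore
$$\mu(\mathcal E_0)+\mu(\mathcal E_2)\le\mu(\mathcal E_1)+3s.$$
Adding the symmetric inequality gives $\mu(\mathcal E_0)\le3s$.

Adding $\xi_1$ to $\xi_2$ maps $\mathcal E_1$ into $\mathcal E_0$, so $\mu(\mathcal E_1)\le5s$. Likewise $\mu(\mathcal E_2)\le5s$. Thus the characters with $(\xi_1,\xi_2)\ne0$ have mass at most $14s$. The same argument applies to $(\chi_1,\chi_2)$, because $\{\mathrm{Id},\sigma,\sigma^\top\}$ is closed under transposition. ∎
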